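# The Exact Worst-Case Error of Greedy Structured Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy structured pruning keeps $k$ of the $N$ neurons of a layer by forward selection and refits the next layer by least squares. El Halabi, Srinivas and Lacoste-Julien (2022) bound its relative squared error by $e^{-\rho/\kappa}$, where $\rho=k/N$ and $\kappa$ is the condition number of the Gram matrix of the activations. We determine how far this rate can be improved. As the width grows, the worst-case error converges to
$$\operatorname{sech}^2\!\Big(\frac{\operatorname{artanh}\sqrt\rho}{\sqrt\kappa}\Big).$$
Our upper and lower bounds hold at every finite width, and differ only by a shift of less than two in $N$. The upper bound extends to channels and to linearly dependent activations. The curve vanishes like $(1-\rho)^{1/\sqrt\kappa}$, whereas random selection followed by refitting has error $O(\kappa(1-\rho))$. Thus, for every $\kappa>1$ and every $\rho\in(0,1)$, greedy selection has a strictly worse limiting guarantee than random selection. On a single layer, it can lose to random selection by a factor of order $N^{1-1/\sqrt\kappa}$, and this exponent is exact.

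## 1 Introduction

Structured pruning shrinks a trained network by deleting whole neurons or channels. When there is too little data to retrain, much of the damage can be repaired by *reweighting*: the weights of the next layer are refitted so that its input changes as little as possible. What remains is to decide which units to keep.

El Halabi et al. (2022) make this decision greedily and analyze it through weak submodularity. Their Proposition 6.1 bounds the relative squared error by $e^{-\gamma k/N}$, where $\gamma\le1$ is a submodularity ratio. Their Proposition 3.1 gives $\gamma\ge1/\kappa$. This error bound never falls below $1/e$, even when a single neuron is removed. Its spectral form is also vacuous for linearly dependent activations, which they observe in many of their layers. This raises two questions. What is the true error rate of the method? Could another selection rule guarantee more?

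**Our contributions** We answer both questions in terms of a spectral parameter $\lambda$, which can be taken to be $1/\kappa$. For $\rho\in[0,1)$, define
$$T(\rho)=\operatorname{artanh}\sqrt\rho,\qquad g_\lambda(\rho)=\operatorname{sech}^2\big(\sqrt\lambda\,T(\rho)\big),\qquad h_\lambda(\rho)=\frac{1-\rho}{1-\rho+\lambda\rho}.$$

- Greedy pruning has error at most $g_\lambda\big(\frac k{N+1}\big)$. This holds for neurons and channels, for any number of outputs, and without linear independence (Section 3).
- For every $\lambda\in(0,1)$ and $1\le k<N$, there is a layer with $\kappa\le1/\lambda$ on which the error equals $g_\lambda\big(\frac k{N-1+\lambda}\big)$. ReLU layers attain the same limiting curve (Section 4).
- The best limiting guarantee of any selection rule is $h_\lambda$, which follows from a known sampling inequality. Our construction shows that greedy selection misses it at every compression ratio, and we find the order of its largest loss against random selection (Section 5).

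Table 1 compares the rates.

| Bound | $\rho=0.5$ | $\rho=0.9$ | $\rho=0.99$ |
|---|---|---|---|
| $e^{-\lambda\rho}$ (El Halabi et al., 2022) | 0.88 | 0.80 | 0.78 |
| $(1-\rho)^\lambda$, step-by-step analysis | 0.84 | 0.56 | 0.32 |
| $g_\lambda(\rho)$, **exact for greedy selection** | **0.83** | **0.48** | **0.18** |
| $h_\lambda(\rho)$, exact for random and optimal selection | 0.80 | 0.31 | 0.04 |

*Table 1: Relative squared error for $\lambda=1/4$, as $N\to\infty$ with $k/N\to\rho$.*

**Related work** Greedy pruning is forward regression with several responses. Its analyses, and those of orthogonal matching pursuit, rest on a lower bound for the progress of each step (Natarajan, 1995; Das and Kempe, 2011; Zhang, 2011; Elenberg et al., 2018). The closest is that of Das and Kempe, who bound the submodularity ratio by the smallest eigenvalue of the normalized Gram matrix. If one also uses the fact that the pool of candidates shrinks, this approach gives the limiting rate $(1-\rho)^\lambda$. We know of no better previous bound for greedy selection in terms of $\lambda$ and $\rho$. Other pruning guarantees concern different algorithms or assumptions (Liebenwein et al., 2020; Ye et al., 2020; El Cheairi et al., 2025).

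Known lower bounds compare an algorithm with the best sparse solution. Foster et al. (2015) and Altschuler et al. (2016) give bad instances for forward selection. Harshaw et al. (2019) show that the ratio $1-e^{-\gamma}$ is optimal for weakly submodular functions given by an oracle. Under a small-set expansion hypothesis, Lin et al. (2026) rule out efficiently matching the best $k$ columns with $O(k\kappa^{1-\epsilon})$ columns. These results do not determine the error as a function of the fraction of units kept.

Several of our tools have precedents. Combining the inequalities from all iterations with optimized weights is in the spirit of performance estimation (Drori and Teboulle, 2014). Klusowski and Siegel (2025) build a worst case for pure matching pursuit from a continuous profile. Our spectral estimate uses the classical ground-state substitution for Hardy inequalities. The bound for random selection is essentially Lemma 2 of Qu et al. (2016).

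## 2 Preliminaries

**Notation:** Let $V=\{1,\dots,N\}$ index the units of a layer. The activation matrix is $A=[A_1,\dots,A_N]$, with one row per training input or patch. The block $A_i$ has one column for a neuron and several for a channel. The next layer has weights $W$ and input $Y=AW\ne0$. Norms and inner products of matrices are Frobenius.

For $S\subseteq V$, let $P_S$ be the orthogonal projection onto the span of the columns of the units in $S$, and let $P_i=P_{\{i\}}$. After keeping $S$ and reweighting, the input of the next layer is $P_SY$. The objective of El Halabi et al. and the relative error are
$$F(S)=\|P_SY\|^2,\qquad E(S)=\frac{\|Y-P_SY\|^2}{\|Y\|^2}.$$

**Greedy selection:** GREEDY starts from $S_0=\emptyset$. At step $j$, it forms $S_j$ by adding a unit $i\notin S_{j-1}$ with the largest gain $F(S_{j-1}\cup\{i\})-F(S_{j-1})$. It returns $\hat S=S_k$. We assume $1\le k<N$.

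**Definition 2.1.** The *frame bound* $\lambda(A)$ is the smallest nonzero eigenvalue of $\sum_iP_i$. Equivalently, it is the largest $\lambda$ such that
$$\sum_{i\in V}\|P_iZ\|^2\ge\lambda\|Z\|^2\quad\text{whenever }P_VZ=Z.\tag{1}$$

For neurons, $\lambda(A)$ is the smallest nonzero eigenvalue of the Gram matrix of the normalized columns. It is always positive, although it can be small. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $A^\top A$. Summing $A_iA_i^\top\preceq\lambda_{\max}(A^\top A)P_i$ over $i$ gives $\lambda(A)\ge1/\kappa$.

**The error curve:** For $\lambda\in(0,1]$, we have
$$(1-\rho)^{\sqrt\lambda}\le g_\lambda(\rho)\le\min\big\{4(1-\rho)^{\sqrt\lambda},\ (1-\rho)^\lambda\big\}.\tag{2}$$
To check this, write $\omega=\sqrt\lambda$ and $T=T(\rho)$, so that $1-\rho=\operatorname{sech}^2T$. Convexity of $\log\cosh$ gives $\cosh\omega T\le(\cosh T)^\omega$. Also, $\cosh\omega T\ge e^{\omega T}/2\ge(\cosh T)^\omega/2$. Finally, integrating $\tanh\omega\tau\ge\omega\tanh\tau$ gives $\cosh\omega T\ge(\cosh T)^\lambda$.

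## 3 Error convergence rate

In this section, we give our upper bound. At step $j$, the residual is orthogonal to the $j-1$ units already selected. By (1), some remaining unit removes at least a fraction $\lambda/(N-j+1)$ of its squared norm. Multiplying these estimates gives $E(\hat S)\le(1-\frac k{N+1})^\lambda$. The estimates cannot all be tight at once, and the exponent improves from $\lambda$ to $\sqrt\lambda$.

**Proposition 3.1.** *If $0<\lambda\le\lambda(A)$, then the output of GREEDY satisfies*
$$E(\hat S)\le g_\lambda\Big(\frac k{N+1}\Big).$$

The proof applies (1) only once, to a weighted sum of all the residuals. A sharp integral inequality then shows that $T(1-E(\hat S))\ge\sqrt\lambda\,T(\frac k{N+1})$ (see Appendix A.1).

The result also covers the asymmetric formulation of El Halabi et al. There, $A$ holds the activations after earlier layers have been pruned, while $Y$ is the original input of the next layer and need not lie in the span of $A$.

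**Corollary 3.2.** *Let $Y$ be any target and let $\epsilon=g_{\lambda(A)}(\frac k{N+1})$. Then*
$$\|Y-P_{\hat S}Y\|^2\le\epsilon\|Y\|^2+(1-\epsilon)\|Y-P_VY\|^2.$$

*Proof.* The targets $Y$ and $P_VY$ define the same function $F$. Proposition 3.1 gives $\|P_VY-P_{\hat S}Y\|^2\le\epsilon\|P_VY\|^2$. Add $\|Y-P_VY\|^2$ to both sides. ∎

If the remaining layers compute an $L$-Lipschitz function, multiplying this bound by $L^2$ bounds the squared change in the network output.

## 4 Tightness of the error rate

In this section, we show that Proposition 3.1 is sharp. This holds even with a single output, and under the stronger assumption of a bounded condition number.

### 4.1 Well-conditioned layers

**Proposition 4.1.** *For every $\lambda\in(0,1)$ and $1\le k<N$, there are $A\in\mathbb R^{N\times N}$ and $W\in\mathbb R^N$ with $\lambda I\preceq A^\top A\preceq I$, such that GREEDY meets no ties and*
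$$E(\hat S)=g_\lambda\Big(\frac k{N-1+\lambda}\Big).$$

Up to a rescaling of the columns, all unselected neurons in the construction have the same inner product with the residual at every step. GREEDY therefore takes them in order of increasing norm. We arrange the norms so that it follows a prescribed slow trajectory (see Appendix A.2).

Propositions 3.1 and 4.1 together give our main result.

**Corollary 4.2.** *Let $\lambda\in(0,1)$. Then*
$$g_\lambda\Big(\frac k{N-1+\lambda}\Big)\ \le\ \sup E(\hat S)\ \le\ g_\lambda\Big(\frac k{N+1}\Big),$$
*whether the supremum is over all layers of width $N$ with $\lambda(A)\ge\lambda$, or only over those with full column rank and $\kappa\le1/\lambda$. In particular, it converges to $g_\lambda(\rho)$ as $N\to\infty$ with $k/N\to\rho\in(0,1)$.*

Replacing $A$ and $W$ by $A\otimes I_b$ and $W\otimes I_b$ gives the same lower bound for channels with $b$ columns each. Both proofs also apply to orthogonal matching pursuit, which selects the unit maximizing $\|P_iR\|$ for the current residual $R$.

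### 4.2 ReLU layers

The columns in Proposition 4.1 have negative inner products, which ReLU activations cannot have. In terms of the frame bound, this restriction does not improve the limiting rate.

**Proposition 4.3.** *For every $\lambda,\rho\in(0,1)$, there is a sequence of ReLU layers and budgets with $N\to\infty$ and $k/N\to\rho$, such that $\lambda(A)\ge\lambda-o(1)$ and $E(\hat S)\to g_\lambda(\rho)$.*

The proof represents the previous instance by vectors that are almost nonnegative, shifts them, and adds a few constant neurons (see Appendix A.3). It controls $\lambda(A)$ but not $\kappa$.

## 5 Comparison with random pruning

In this section, we separate the error caused by pruning from the error caused by greedy selection. The benchmark is the following proposition. For linearly independent neurons, its upper bound follows from Qu et al. (2016, Lemma 2). We include a proof in our setting in Appendix A.4.

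**Proposition 5.1.** *Let $\lambda\in(0,1]$. If $\lambda(A)\ge\lambda$ and $S$ is a uniformly random set of $k$ units, then*
$$\mathbb E[E(S)]\le h_\lambda\Big(\frac{k-1}{N-1}\Big).$$
*A set satisfying this bound can be found deterministically in polynomial time. Conversely, there is a layer with $\lambda I\preceq A^\top A\preceq I$ on which every set of $k$ neurons has error $h_\lambda(k/N)$.*

So $h_\lambda$ is the best limiting guarantee of any rule. With $T=T(\rho)$, the two curves are
$$g_\lambda(\rho)=\frac1{1+\sinh^2(\sqrt\lambda\,T)},\qquad h_\lambda(\rho)=\frac1{1+\lambda\sinh^2T}.$$
Strict convexity of $\sinh$ on $[0,\infty)$ gives $g_\lambda(\rho)>h_\lambda(\rho)$ for all $\lambda,\rho\in(0,1)$.

The difference matters most when a small error is required. To guarantee error $\epsilon$ on wide layers with condition number $\kappa$, GREEDY can remove at most a fraction $\epsilon^{\sqrt\kappa}$ of the neurons, by (2). Random selection can remove a fraction $\epsilon/\kappa$. The gap also appears when both methods are run on the same layer.

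**Corollary 5.2.** *Let $\lambda\in(0,1)$, let $r=N-k$, and let $S$ be a uniformly random set of $k$ neurons. Over layers of width $N$ with full column rank and $\kappa\le1/\lambda$,*
$$\frac\lambda5\Big(\frac Nr\Big)^{1-\sqrt\lambda}\le\ \sup\frac{E(\hat S)}{\mathbb E[E(S)]}\ \le\frac8\lambda\Big(\frac Nr\Big)^{1-\sqrt\lambda}.$$

*Proof.* On the layer of Proposition 4.1, we have $1-\frac k{N-1+\lambda}\ge\lambda r/N$. Since $\lambda^{\sqrt\lambda}\ge e^{-2/e}>2/5$, (2) gives $E(\hat S)\ge\frac25(r/N)^{\sqrt\lambda}$. Proposition 5.1 gives $\mathbb E[E(S)]\le\frac r{\lambda(N-1)}\le\frac{2r}{\lambda N}$. This proves the lower bound.

On any layer in the class, Proposition 3.1 and (2) give $E(\hat S)\le8(r/N)^{\sqrt\lambda}$. The refitted weights $\tilde W$ vanish on the rows outside $S$, and $E(S)=\|A(W-\tilde W)\|^2/\|AW\|^2$. Hence $E(S)$ is at least $\lambda$ times the fraction of $\|W\|^2$ in those rows, and $\mathbb E[E(S)]\ge\lambda r/N$. ∎

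This loss can be avoided by returning the better of $\hat S$ and the deterministic set of Proposition 5.1. The combined method keeps the single-layer guarantees of GREEDY and attains the optimal limiting curve.

## 6 Conclusion

We determined the worst-case error curve of greedy pruning with reweighting. The rate $e^{-\rho/\kappa}$ improves to $g_{1/\kappa}(\rho)$ and no further. Changing the selection rule improves it to $h_{1/\kappa}(\rho)$ and no further.

These are worst-case statements about one layer, measured on the data used for pruning. They are consistent with the experiments of El Halabi et al., in which greedy selection outperforms random selection on trained networks. We leave open the exact rate in terms of the submodularity ratio itself, which can exceed $\lambda(A)$, and the exact rate across several layers.

## References

- J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: New bounds and distributed algorithms. *ICML*, 2016.
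- A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 2014.
- H. El Cheairi, D. Gamarnik, and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
- M. El Halabi, S. Srinivas, and S. Lacoste-Julien. Data-efficient structured pruning via submodular optimization. *NeurIPS*, 2022. arXiv:2203.04940.
- E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 2018.
- D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.
- C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.
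- J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. *IEEE Transactions on Information Theory*, 2025.
- L. Liebenwein, C. Baykal, H. Lang, D. Feldman, and D. Rus. Provable filter pruning for efficient neural networks. *ICLR*, 2020.
- H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.
- Z. Qu, P. Richtárik, M. Takáč, and O. Fercoq. SDNA: Stochastic dual Newton ascent for empirical risk minimization. *ICML*, 2016. Lemma numbering as in arXiv:1502.02268.
- M. Ye, L. Wu, and Q. Liu. Greedy optimization provably wins the lottery: Logarithmic number of winning tickets is enough. *NeurIPS*, 2020.
- T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 2011.

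## A Missing proofs

### A.1 Upper bound: Proof of Proposition 3.1

We start with an integral inequality. For $\rho\in(0,1)$ and continuous functions on $[0,\rho]$, define
$$\langle\phi,\psi\rangle_\rho=\int_0^\rho\phi\psi+(1-\rho)\phi(\rho)\psi(\rho),\qquad\|\phi\|_\rho^2=\langle\phi,\phi\rangle_\rho.$$

**Lemma A.1.** *If $\phi$ is Lipschitz and non-decreasing on $[0,\rho]$ with $\phi(0)=0$, then*
$$\Big(\int_0^\rho(\phi')^{2/3}\Big)^3\le T(\rho)^2\,\|\phi\|_\rho^2.$$
*Equality holds for $u(t)=t/\sqrt{\rho-t^2}$.*

*Proof.* Let $U(t)=\sqrt{\rho-t^2}$ and $T=T(\rho)$. Then
$$U'=-u,\qquad u'=\rho U^{-3},\qquad U(\rho)=(1-\rho)u(\rho),\qquad\int_0^\rho U^{-2}=\frac T{\sqrt\rho}.$$
Integration by parts gives $\int_0^\rho\phi'U=\langle\phi,u\rangle_\rho$. Taking $\phi=u$ gives $\|u\|_\rho^2=\sqrt\rho\,T$. By the Hölder and Cauchy–Schwarz inequalities,
$$\Big(\int_0^\rho(\phi')^{2/3}\Big)^3\le\Big(\int_0^\rho\phi'U\Big)^2\int_0^\rho U^{-2}\le\|\phi\|_\rho^2\,\|u\|_\rho^2\,\frac T{\sqrt\rho}=T^2\|\phi\|_\rho^2.$$
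For $\phi=u$, both sides equal $\sqrt\rho\,T^3$. ∎

*Proof of Proposition 3.1.* Normalize $\|Y\|=1$, and relabel the units so that step $j$ selects unit $j$. Let $R_j=Y-P_{S_j}Y$, and let $d_j=\|R_{j-1}-R_j\|^2$ be the gain at step $j$. The gain of a candidate $i$ at that step is $\|P_{S_{j-1}\cup\{i\}}R_{j-1}\|^2\ge\|P_iR_{j-1}\|^2$. Therefore
$$\|P_iR_{j-1}\|\le\sqrt{d_j}\ \text{ for all }i,\qquad P_iR_{j-1}=0\ \text{ for }i<j.\tag{3}$$
This is the only property of the selection rule that we use, and orthogonal matching pursuit also has it. We may assume $R_k\ne0$. Then (1) and (3) imply that every $d_j$ is positive, and $\eta:=\sum_{j\le k}d_j=1-E(\hat S)$ lies in $(0,1)$.

Let $\Delta=1/(N+1)$ and $\rho=k\Delta$, and take $u$ from Lemma A.1. Define
$$u_j=u(j\Delta),\qquad\beta_j=u_j-u_{j-1},\qquad\alpha_j=\frac{\beta_j}{\sqrt{d_j}},\qquad\phi_j=\sum_{l\le j}\alpha_l,\qquad Z=\sum_{j=1}^k\alpha_jR_{j-1}.$$
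We have $Z=\sum_{j\le k}\phi_j(R_{j-1}-R_j)+\phi_kR_k$, and these $k+1$ terms are mutually orthogonal. Hence
$$\|Z\|^2=\sum_{j=1}^k\phi_j^2d_j+(1-\eta)\phi_k^2>0.\tag{4}$$
By (3) and the triangle inequality, $\|P_iZ\|\le u_{\min(i,k)}$. Since $P_VZ=Z$, (1) gives
$$\lambda\|Z\|^2\le\sum_{j<k}u_j^2+(N+1-k)u_k^2\le\frac{\|u\|_\rho^2}\Delta.\tag{5}$$
The last step bounds a left Riemann sum of the increasing function $u^2$ by its integral.

We now estimate $Q=\sum_{j\le k}\beta_j^{2/3}$ from both sides. Hölder's inequality gives $\int_{(j-1)\Delta}^{j\Delta}(u')^{2/3}\le\beta_j^{2/3}\Delta^{1/3}$. By the equality case of Lemma A.1 and (5),
$$Q^3\ge T(\rho)^2\,\frac{\|u\|_\rho^2}\Delta\ge\lambda\,T(\rho)^2\|Z\|^2.$$
Next, let $\phi$ be the piecewise linear function on $[0,\eta]$ with $\phi(0)=0$ and $\phi(d_1+\dots+d_j)=\phi_j$. Then $\int_0^\eta(\phi')^{2/3}=\sum_j\alpha_j^{2/3}d_j^{1/3}=Q$. Since $\phi$ is increasing, (4) gives $\|\phi\|_\eta^2\le\|Z\|^2$. Lemma A.1, with $\eta$ in place of $\rho$, yields
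$$Q^3\le T(\eta)^2\|Z\|^2.$$
Thus $T(\eta)\ge\sqrt\lambda\,T(\rho)$, and $E(\hat S)=\operatorname{sech}^2T(\eta)\le g_\lambda(\rho)$. ∎

### A.2 Lower bound: Proof of Proposition 4.1

We first define a continuous profile. We then turn any partition of $[0,1]$ into a well-conditioned matrix. Finally, we choose the partition so that GREEDY selects the columns in order.

Let $\lambda,\rho\in(0,1)$ be arbitrary for now, and write $\omega=\sqrt\lambda$ and $T=T(\rho)$. Define $f$ on $[0,\rho]$ by
$$f(\sqrt\rho\tanh\tau)=\frac{\cosh\omega\tau}{\cosh\tau},\qquad0\le\tau\le T,$$
and extend it to $[\rho,1]$ along its tangent line at $\rho$.

**Lemma A.2.** *The function $f$ is positive, concave and decreasing on $[0,1]$, with $f(0)=1$, and*
$$\int_\rho^1f^{-2}\Big/\int_0^1f^{-2}=g_\lambda(\rho).\tag{6}$$
*For every Lipschitz $X$ with $X(1)=0$, the quantity $J(X)=\int_0^1f^2\big((X/f)'\big)^2$ satisfies*
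$$\lambda\int_0^1(X')^2\le J(X)\le\int_0^1(X')^2.\tag{7}$$
*The second inequality is strict if $X(0)\ne0$.*

*Proof.* Let $q(t)=\rho/(\rho-t^2)^2$ on $[0,\rho]$ and $q=0$ on $(\rho,1]$. With $t=\sqrt\rho\tanh\tau$, we have $dt/d\tau=\sqrt\rho\operatorname{sech}^2\tau$ and $q=\cosh^4\tau/\rho$. Differentiating gives
$$f'(t)=\frac{\omega\sinh\omega\tau\cosh\tau-\cosh\omega\tau\sinh\tau}{\sqrt\rho},\qquad f''(t)=-\frac{(1-\lambda)\cosh\omega\tau\cosh^3\tau}\rho.$$
Hence $f'(0)=0$, $f'$ is Lipschitz on $[0,1]$, and $f''=-(1-\lambda)qf$ away from $\rho$. So $f$ is concave and decreasing. Using $\sqrt\rho=\tanh T$, we find
$$f(1)=f(\rho)+(1-\rho)f'(\rho)=\frac{\omega\sinh\omega T}{\sinh T}>0.$$
Moreover,
$$\int_0^\rho f^{-2}=\frac{\sqrt\rho\tanh\omega T}\omega,\qquad\int_\rho^1f^{-2}=\frac{1-\rho}{f(\rho)f(1)}=\frac{\sqrt\rho}{\omega\sinh\omega T\cosh\omega T}.$$
The ratio of these two integrals is $\sinh^2\omega T$, which proves (6).

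Let $v=f'/f$. Since $v(0)=0$ and $X(1)=0$, integration by parts gives
$$J(X)=\int_0^1(X'-vX)^2=\int_0^1\big((X')^2+(v'+v^2)X^2\big)=\int_0^1(X')^2-(1-\lambda)\int_0^1qX^2.$$
This proves the upper bound in (7) and its strictness. For fixed $\rho$, the identity holds for every $\lambda\in(0,1)$ with the same $q$, and its left side is always nonnegative. Letting $\lambda\to0$ gives the Hardy inequality $\int qX^2\le\int(X')^2$. Substituting it into the identity proves the lower bound. ∎

Given a partition $0=t_0<\dots<t_N=1$, let
$$\delta_j=t_j-t_{j-1},\qquad c_j=\frac1{f(t_j)},\qquad d_j=\int_{t_{j-1}}^{t_j}f^{-2}.$$
Define a target $y\in\mathbb R^N$ and an invertible upper triangular matrix $B=[b_1,\dots,b_N]$ by
$$y_j=\sqrt{d_j},\qquad(b_i)_j=\begin{cases}(c_{j-1}-c_j)/\sqrt{d_j}&j<i,\\ c_{i-1}/\sqrt{d_i}&j=i,\\0&j>i.\end{cases}\tag{8}$$

**Lemma A.3.** *For every $x\in\mathbb R^N$,*
$$\lambda\sum_j\frac{x_j^2}{\delta_j}\le\|Bx\|^2\le\sum_j\frac{x_j^2}{\delta_j}.$$
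*Moreover, $\theta_j:=\delta_j\|b_j\|^2\in[\lambda,1)$ for every $j$.*

*Proof.* Let $X_j=\sum_{i>j}x_i$, so that $X_N=0$ and $(Bx)_j=(c_{j-1}X_{j-1}-c_jX_j)/\sqrt{d_j}$. For any Lipschitz $X$ with $X(t_j)=X_j$ for all $j$, the Cauchy–Schwarz inequality gives
$$(Bx)_j^2=\frac1{d_j}\Big(\int_{t_{j-1}}^{t_j}(X/f)'\Big)^2\le\int_{t_{j-1}}^{t_j}f^2\big((X/f)'\big)^2.$$
Equality holds when $(X/f)'$ is a multiple of $f^{-2}$ on each cell, and such an interpolant exists. So $\|Bx\|^2$ is the minimum of $J$ over interpolants.

Every interpolant satisfies $\int(X')^2\ge\sum_jx_j^2/\delta_j$, with equality for the piecewise linear one. Both bounds now follow from (7). If $x$ is a coordinate vector, then $X(0)=1$ and the upper bound is strict. ∎

**Lemma A.4.** *If $\rho=k/(N-1+\lambda)$, there is a partition with $t_k=\rho$ and all $\delta_j\le2/(\lambda(N-1))$, such that*
$$\|b_1\|<\dots<\|b_k\|<\|b_{k+1}\|=\dots=\|b_N\|.$$

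*Proof.* Divide $[\rho,1]$ into $r=N-k$ cells of equal length $\bar\delta=(1-\rho)/r$. Since $f$ is affine there, $d_j=\bar\delta c_{j-1}c_j$ for $j>k$. For $k<j<N$, (8) gives
$$\|b_{j+1}\|^2-\|b_j\|^2=\frac{c_j^2}{d_{j+1}}+\frac{c_j^2-2c_{j-1}c_j}{d_j}=\frac{c_j}{\bar\delta}\big(f(t_{j+1})+f(t_{j-1})-2f(t_j)\big)=0.$$
So the last $r$ columns have a common squared norm $\nu$. For $k<i<j$, we also have
$$\langle b_i,b_j\rangle=\|b_i\|^2-\frac{c_{i-1}c_i}{d_i}=\nu-\frac1{\bar\delta}.$$
Applying Lemma A.3 to the indicator of the last $r$ coordinates gives $r/\bar\delta+r^2(\nu-1/\bar\delta)\ge\lambda r/\bar\delta$. Hence, however $[0,\rho]$ is partitioned,
$$\nu\ge\frac{r-1+\lambda}{1-\rho}=N-1+\lambda=\frac k\rho.\tag{9}$$

We choose the first $k$ cell lengths from the compact convex set
$$D=\Big\{\delta\in\mathbb R^k:\ \sum_j\delta_j=\rho,\ \ \delta_j\ge\frac{\lambda\rho}{2k}\text{ for all }j\Big\}.$$
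The functions $\theta_1,\dots,\theta_k$ are continuous on $D$. By Lemma A.3 and compactness, they take values in $[\lambda,\theta^*]$ for some $\theta^*<1$. Fix numbers $1\ge\mu_1>\dots>\mu_k>\max\{\theta^*,1/2\}$. The continuous map
$$\delta\longmapsto\Big(\rho\,\frac{\mu_j\theta_j(\delta)}{\sum_{l\le k}\mu_l\theta_l(\delta)}\Big)_{j\le k}$$
has all coordinates in $[\frac{\lambda\rho}{2k},\frac{2\rho}{\lambda k}]$, so it sends $D$ into itself. By Brouwer's theorem it has a fixed point. At that point,
$$\|b_j\|^2=\frac{\theta_j}{\delta_j}=\frac{\sum_{l\le k}\mu_l\theta_l}{\rho\,\mu_j}\qquad(j\le k).$$
These values increase strictly with $j$. The largest is at most $k\theta^*/(\rho\mu_k)<k/\rho\le\nu$, by (9). Finally, both $2\rho/(\lambda k)$ and $\bar\delta$ are at most $2/(\lambda(N-1))$. ∎

*Proof of Proposition 4.1.* Take $\rho$ and the partition from Lemma A.4. Set
$$A=B\operatorname{diag}(\sqrt{\delta_1},\dots,\sqrt{\delta_N}),\qquad W=A^{-1}y.$$
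Lemma A.3 gives $\lambda I\preceq A^\top A\preceq I$. Rescaling columns does not change any $P_S$, so we may run GREEDY on $B$.

Suppose it has selected $1,\dots,j-1$, where $j\le k$. These columns span the first $j-1$ coordinates, so the residual is $(0,\dots,0,y_j,\dots,y_N)$. For every $i\ge j$, its inner product with $b_i$ is
$$\sum_{l=j}^{i-1}(c_{l-1}-c_l)+c_{i-1}=c_{j-1}.$$
The gain of $i$ is therefore
$$\frac{c_{j-1}^2}{\|b_i\|^2-\sum_{l<j}(c_{l-1}-c_l)^2/d_l}.$$
By Lemma A.4, the unique maximizer is $i=j$. The same holds for the score $c_{j-1}/\|b_i\|$ of orthogonal matching pursuit. By induction, $\hat S=\{1,\dots,k\}$, and (6) gives $E(\hat S)=\sum_{j>k}d_j/\sum_jd_j=g_\lambda(\rho)$. ∎

### A.3 ReLU layers: Proof of Proposition 4.3

Every nonnegative matrix is the activation matrix of a ReLU layer: use coordinate vectors as inputs and the matrix itself as weights. It therefore suffices to construct nonnegative columns.

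Fix $\lambda$ and $\rho$, and take the instance of Appendix A.2 with $k=\lfloor\rho N\rfloor$ and $N$ large. Implied constants depend only on $\lambda$ and $\rho$. The parameter $k/(N-1+\lambda)$ of the instance tends to $\rho$, so $1/f$ is bounded and Lipschitz uniformly in $N$. We also have
$$\delta_j=O(1/N),\qquad\delta_j\le d_j=O(1/N),\qquad\|b_i\|^2\ge\lambda/\delta_i,\qquad\|y\|\ge1.$$
By (8), the unit vector $b_i/\|b_i\|$ has its $i$th entry in $(0,1]$. Its other entries are nonpositive and of size $O(1/N)$.

Take $n=(N-1)^2$ training inputs. Assign one input to each two-element subset of $V$, and leave the others unassigned. Let $\chi_l\in\{0,1\}^n$ indicate the inputs whose subset contains $l$. We use the inner product $\frac1n\sum_sx_sx'_s$ on $\mathbb R^n$, which changes neither projections nor relative errors. With $p=1/(N-1)$, we have $\langle\chi_l,\mathbf1\rangle=p$ and $\langle\chi_l,\chi_{l'}\rangle=p^2$ for $l\ne l'$. Hence the vectors
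$$\xi_l=\frac{\chi_l-p\mathbf1}{\sqrt{p(1-p)}}$$
are orthonormal and orthogonal to the unit vector $\mathbf1$.

Map the $l$th coordinate vector to $\xi_l$, and let $\hat b_i$ and $\hat y$ be the images of $b_i/\|b_i\|$ and $y$. At most two of the $\chi_l$ are nonzero at any input. So every entry of $\hat b_i$ is at least
$$-\sqrt{\frac p{1-p}}-\frac{O(1/N)}{\sqrt{p(1-p)}}\ge-\varepsilon,\qquad\text{for some }\varepsilon=O(N^{-1/2}).$$
The new layer consists of the $N$ nonnegative columns $\hat b_i+\varepsilon\mathbf1$ and $m=\lceil\sqrt N\rceil$ copies of $\mathbf1$. Its target is $\hat y+2\sqrt{d_1}\,\mathbf1$, which lies in their span. Its budget is $k+1$, and $(k+1)/(N+m)\to\rho$.

At the first step, a constant neuron has gain $4d_1$. Since $|\langle\hat y,\hat b_i\rangle|\le\sqrt{d_1}$, any other neuron has gain at most $(1+2\varepsilon)^2d_1<4d_1$. So GREEDY selects a constant neuron. From then on, the other copies have zero gain, and the residual problem is isometric to the original one with normalized columns. The final error is
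$$g_\lambda\Big(\frac k{N-1+\lambda}\Big)\frac{\|y\|^2}{\|y\|^2+4d_1}\longrightarrow g_\lambda(\rho).$$

It remains to check the frame bound. Write a vector in the span as $z=z'+z_0\mathbf1$, with $z'$ in the span of the $\hat b_i$. The original instance gives $\sum_i\langle z',\hat b_i\rangle^2\ge\lambda\|z'\|^2$. Using $(a+b)^2\ge(1-s)a^2-b^2/s$ with $s=N^{-1/4}$, we get
$$\sum_{i=1}^{N+m}\|P_iz\|^2\ge\frac{(1-s)\lambda\|z'\|^2-N\varepsilon^2z_0^2/s}{1+\varepsilon^2}+mz_0^2\ge(\lambda-o(1))\|z\|^2,$$
because $N\varepsilon^2/s=O(N^{1/4})$ and $m\ge\sqrt N$. ∎

### A.4 Random selection: Proof of Proposition 5.1

Normalize $\|Y\|=1$. Let $M=\sum_iP_i$ and $Y_i=P_iM^+Y$, where $M^+$ is the pseudoinverse. Then
$$\sum_iY_i=Y,\qquad\sum_i\|Y_i\|^2=\langle Y,M^+Y\rangle\le1/\lambda.$$
Let $\rho=k/N$ and $\rho'=(k-1)/(N-1)\le\rho$. A given unit lies in $S$ with probability $\rho$, and a given pair with probability $\rho\rho'$. For every scalar $s$, optimality of the projection gives $E(S)\le\|Y-s\sum_{i\in S}Y_i\|^2$, and
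$$\mathbb E\Big\|Y-s\sum_{i\in S}Y_i\Big\|^2\le1-2s\rho+s^2\rho\Big(\rho'+\frac{1-\rho'}\lambda\Big).$$
For $s=(\rho'+(1-\rho')/\lambda)^{-1}$, the right side is $1-s\rho\le1-s\rho'=h_\lambda(\rho')$.

The squared norm on the left is a quadratic polynomial in the indicators of $S$. Once some indicators are fixed, the others describe a uniformly random subset of known size, so the conditional expectation is explicit. Fixing them one at a time without increasing this expectation gives the deterministic set.

For the converse, take $A^\top A=I-\frac{1-\lambda}N\mathbf1\mathbf1^\top$ and $W=\mathbf1$. Then $A^\top Y=\lambda\mathbf1$ and $\|Y\|^2=\lambda N$. Every set of size $k$ has $F(S)=\lambda^2k/(1-(1-\lambda)\rho)$, and hence $E(S)=h_\lambda(\rho)$. ∎
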